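# Permutation invariant matrix models for positive semidefinite correlation matrices: factors and sectors at large $D$

Claude

*Autonomous unpublished manuscript*

## Abstract

Permutation invariant Gaussian matrix models have been fitted to financial correlation matrices without imposing positive semidefiniteness. We impose it and solve the resulting models for large matrix size $D$. For any fixed polynomial action in the normalised graph observables, multiplied by a factor of order $D^2$, we determine the free energy up to $O(D\log D)$. A sample is a factor model: all but boundedly many eigenvalues are $O(\log D)$, and the standardised residual has a Marchenko–Pastur spectrum and a Gaussian histogram of entries.

For the linear and quadratic observables the answer is universal. Every probability density on correlation matrices which is a function of these observables, with arbitrary dependence on $D$, concentrates in root mean square on matrices with at most two sectors. The failure probability is exponentially small in $D^2$. Each fixed higher observable is then given asymptotically by an Ising partition function on its graph, which takes the place of Wick's theorem. This covers the 4-parameter model restricted to correlation matrices, for all values of its couplings. Adding a coupling for the triangle observable can produce any prescribed number of factors.

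## 1 Introduction

Permutation invariant Gaussian matrix (PIGM) models [1, 2] describe a matrix ensemble through polynomial observables labelled by graphs; see [3] for a recent review. Barnes, Ramgoolam and Stephanou [4] constructed the 4-parameter model for symmetric matrices with zero diagonal and fitted it to foreign exchange correlation matrices. They left three matters open. Their model does not enforce positive semidefiniteness. Their data suggest adding cubic and quartic couplings, for which no solution was given. They also asked whether four parameters can reproduce the stylized facts of financial correlations, such as a few large eigenvalues, a Marchenko–Pastur bulk and a division into sectors [5, 6].

In this paper we address all three in the limit of large $D$. Positivity makes the interacting models solvable, and their samples have boundedly many factors (Theorem 1). It also changes what the linear and quadratic observables predict. Without positivity, fixing these observables leaves a uniform distribution on a product of spheres, which is locally Gaussian in high dimension. With positivity, all but an exponentially small fraction of the same distribution lies near matrices with at most two sectors (Theorem 2). This holds uniformly in the values of the observables, so it applies to every density built from them.

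The uniform distribution on correlation matrices is described in [7], and Hansen [8] studies the volume, spectrum and extreme entries of correlation matrices in high dimension. Our variational formula is a counterpart of those of Chatterjee and Varadhan [9] and Chatterjee and Diaconis [10] for dense random graphs. In that setting, optimisers with finitely many vertex classes are known for special families, such as the star models of [11]. The closest precedent for Theorem 2 concerns positive matrices with only their trace fixed. Nadal, Majumdar and Vergassola [12] found that conditioning on a large value of $\operatorname{tr}C^2$ detaches one eigenvalue from the bulk. Its eigenvector is uniformly distributed there. The sectors found here come from fixing every diagonal entry.

Several ingredients of the proofs are adapted from elsewhere. Lemma 3 is a version of the counting lemma for graph limits [13]. Nets of low rank matrices are used for large deviations in [14], and the eigenvalue shrinkage in Lemma 4 is the soft thresholding of nuclear norm minimisation [15].

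Section 2 defines the models and states the results. Section 3 solves the general model, and section 4 proves the two-sector theorem. Section 5 gives the phases of the 4-parameter model and a cubic example. We conclude in section 6. A volume estimate is proved in the appendix.

## 2 Summary of results on the positive semidefinite matrix models

Let $\mathcal E$ be the set of $D\times D$ real positive semidefinite matrices with unit diagonal. For $C\in\mathcal E$ write $M=C-I$. We use $\|\cdot\|$ for the operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\lambda_1\ge\lambda_2\ge\cdots$ for eigenvalues.

A loopless multigraph $G$ with $|G|$ edges defines the normalised observable
$$t_G(A)=D^{-|V(G)|}\sum_{\phi:V(G)\to\{1,\dots,D\}}\ \prod_{ab\in E(G)}A_{\phi(a)\phi(b)} .$$
The observables of [4] are $D^{|V(G)|}t_G(M)$. Only maps that identify the two ends of an edge see the diagonal, so
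$$|t_G(M)-t_G(C)|\le |G|/D. \tag{2.1}$$

### 2.1 General actions

Let $Z$ be a $D\times N$ matrix whose rows are independent uniform unit vectors, and let $\mathbb P_{D,N}$ be the law of $C=ZZ^T$. This is the realised correlation matrix of $N$ independent standard Gaussian return vectors. For $N\ge D$ its density is proportional to $(\det C)^{(N-D-1)/2}$ [16]. Thus **$N=D+1$ gives the flat measure $\prod_{i<j}dM_{ij}$ of [4], restricted to $\mathcal E$.**

Fix graphs $G_1,\dots,G_p$ and a function $\Phi$ on $[-1,1]^p$ with $|\Phi(y)-\Phi(y')|\le\sum_j L_j|y_j-y_j'|$. Any polynomial is allowed. Put
$$S=\Phi(t_{G_1},\dots,t_{G_p}),\qquad L=\sum_j L_j|G_j|,\qquad d\mathbb Q=\frac1{\mathcal Z}\,e^{-DN\,S(M)}\,d\mathbb P_{D,N}. \tag{2.2}$$
We also regard $\mathbb Q$ as a law for $Z$.

Fix an integer $r\ge\max(2,2L)$. For a probability measure $\nu$ on the closed unit ball of $\mathbb R^r$, define
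$$t_G(\nu)=\int\prod_{ab\in E(G)}\langle x_a,x_b\rangle\prod_{a\in V(G)}d\nu(x_a),$$
$$\mathcal J(\nu)=\frac12\int\log(1-|x|^2)\,d\nu-S(\nu),\qquad F=\sup_\nu\mathcal J(\nu). \tag{2.3}$$
For a $D\times r$ matrix $X$, let $\nu_X$ be the empirical distribution of its rows $x_i$.

**Theorem 1.** *Fix $S$ and $r$ as above, and let $D\to\infty$ with $N/D\to\gamma\in(0,\infty)$. There is a constant $K=K(S,r,\gamma)$ such that the following hold for large $D$.*

*(i) We have $|\log\mathcal Z-DNF|\le KD\log D$. The supremum $F$ is attained by a measure with at most $\binom{r+\Delta}{r}+1$ atoms, where $\Delta$ is the largest vertex degree in $G_1,\dots,G_p$.*

*(ii) There is a decomposition, measurable in $Z$,*
$$C=XX^T+\Omega\,C^\circ\,\Omega,\qquad X\in\mathbb R^{D\times r},\quad \Omega=\operatorname{diag}\big(\sqrt{1-|x_i|^2}\big),\quad C^\circ\in\mathcal E,$$
*such that, with $\mathbb Q$-probability at least $1-e^{-D}$,*
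$$\|\Omega C^\circ\Omega\|\le K\log D,\qquad \mathcal J(\nu_X)\ge F-K\frac{\log D}{D}.$$

*(iii) In $\mathbb Q$-probability, the eigenvalue distribution of $C^\circ$ converges weakly to the Marchenko–Pastur law of ratio $1/\gamma$. The empirical distribution of $\sqrt N\,C^\circ_{ij}$, $i\ne j$, converges likewise to the standard Gaussian.*

The functional $\mathcal J$ is upper semicontinuous on a compact space, so by (ii) the law $\nu_X$ of the factor loadings approaches the set of maximisers. Lemma 3 below gives $t_G(M)=t_G(\nu_X)+O(\log D/D)$ for every fixed $G$, whether or not it occurs in the action. The proof of the theorem is unchanged if the weight in (2.2) is multiplied by a function lying between $e^{-O(D)}$ and $e^{O(D)}$.

### 2.2 Linear and quadratic observables

Let $u=\mathbf 1/\sqrt D$ and $P=I-uu^T$. Define
$$m=\frac{u^TCu}{D},\qquad h=\frac{|PCu|}{D},\qquad v=\frac{\|PCP\|_F}{D}.$$
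These are the mean correlation, the standard deviation of the row means, and the root mean square of what remains after removing row and column means. They carry the same information as the linear and quadratic observables of [4], since
$$\sum_{i,j}M_{ij}=D^2m-D,\qquad \sum_{i,j}M_{ij}^2=D^2(m^2+2h^2+v^2)-D,$$
$$\sum_{i,j,k}M_{ij}M_{jk}=D^3(m^2+h^2)-2D^2m+D .$$
The Cauchy–Schwarz inequality and the bound $\|PCP\|_F\le\operatorname{tr}PCP$ place $(m,h,v)$ in
$$\mathcal R=\{m,h,v\ge0:\ h^2\le mv,\ m+v\le1\}.$$

A *two-sector matrix* is a matrix
$$T_{ij}=\alpha+\beta s_is_j,\qquad \alpha,\beta\ge0,\quad\alpha+\beta\le1,\quad s\in\{\pm1\}^D .$$
Its entries are $\alpha+\beta$ within a sector and $\alpha-\beta$ between sectors. Constant matrices are included. If $b$ is the mean of $s$, then $T$ has
$$m=\alpha+\beta b^2,\qquad h=\beta|b|\sqrt{1-b^2},\qquad v=\beta(1-b^2).$$
For $v>0$ and $b\ge0$ these relations are inverted by
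$$\alpha=m-\frac{h^2}{v},\qquad\beta=v+\frac{h^2}{v},\qquad b=\frac{h}{\sqrt{v^2+h^2}} . \tag{2.4}$$
The correlation matrices $T+(1-\alpha-\beta)I$ show that every point of $\mathcal R$ occurs in the limit of large $D$.

With the values (2.4), define the Ising partition function
$$\Psi_G(m,h,v)=\sum_{s\in\{\pm1\}^{V(G)}}\ \prod_{a\in V(G)}\frac{1+bs_a}{2}\prod_{aa'\in E(G)}(\alpha+\beta s_as_{a'}), \tag{2.5}$$
and set $\Psi_G(m,0,0)=m^{|G|}$. Finally, let $\operatorname{dist}(C)$ be the minimum of $\|C-T\|_F/D$ over two-sector matrices $T$.

**Theorem 2.** *For every $\varepsilon>0$ there are $c>0$ and $D_0$ with the following property. Let $D\ge D_0$, and let $C$ have any probability density on $\mathcal E$, with respect to the flat measure, which is a function of $m,h,v$. Then*
$$\operatorname{Prob}\big(\operatorname{dist}(C)>\varepsilon\big)\le e^{-cD^2}.$$
*For each loopless multigraph $G$, with $c$ and $D_0$ now depending also on $G$,*
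$$\operatorname{Prob}\big(|t_G(M)-\Psi_G(m,h,v)|>\varepsilon\big)\le e^{-cD^2},$$
*where $m,h,v$ are evaluated on the sample $C$.*

The constants do not depend on the density, and no regularity or scaling of the density is assumed.

## 3 General permutation invariant action: detailed solution

We use three standard facts.

**(F1)** A function on a product of unit spheres of $\mathbb R^N$ which is 1-Lipschitz in the Frobenius norm differs from its median by more than $t$ with probability at most $2e^{-cNt^2}$ [17]. On $SO(D)$ the same holds about the mean, with $D$ in place of $N$ [18]. Here $c>0$ is absolute.

**(F2)** Under $\mathbb P_{D,N}$ with $N/D\to\gamma$, the eigenvalue distribution converges in probability to the Marchenko–Pastur law of ratio $1/\gamma$, and the largest eigenvalue is bounded in probability [19].

**(F3)** Given a positive measure and $k$ integrable functions, there is a positive measure with at most $k$ atoms which gives them the same integrals. This is Richter's theorem [20].

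### 3.1 Observables and the operator norm

Let $\mathcal P$ be the set of positive semidefinite $D\times D$ matrices with diagonal entries at most $1$.

**Lemma 3.** *For $A,A'\in\mathcal P$ we have $|t_G(A)-t_G(A')|\le|G|\,\|A-A'\|/D$. Hence $|S(A)-S(A')|\le L\|A-A'\|/D$.*

*Proof.* Replace $A$ by $A'$ one edge at a time. In each of the $|G|$ resulting terms, one edge $ab$ carries $E=A-A'$. Fix the indices at all vertices other than $a$ and $b$. Up to a factor of modulus at most one, the remaining sum is
$$\sum_{i,j}E_{ij}H_{ij}p_iq_j,\qquad |p_i|,|q_j|\le1 .$$
Here $H$ is the entrywise product of the matrices on the other edges joining $a$ and $b$, with $H=\mathbf 1\mathbf 1^T$ if there are none. By the Schur product theorem $H\in\mathcal P$, so $H=\sum_lw_lw_l^T$ with $\sum_l|w_l|^2\le D$. Each $l$ contributes at most $\|E\|\,|w_l|^2$ in modulus. Divide by $D^2$ and average over the other indices. ∎

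For $A\in\mathcal P$ put
$$\ell(A)=\frac1{2D}\sum_i\log(1-A_{ii}),\qquad \ell_\Lambda(A)=\max(\ell(A),-\Lambda).$$
If $A=XX^T$ and $X$ has $r$ columns, then $\ell(A)-S(A)=\mathcal J(\nu_X)\le F$. In the proof of Theorem 1 we take $\Lambda=1+2\sup|\Phi|$. Since $F\ge\mathcal J(\delta_0)\ge-\sup|\Phi|$, this gives
$$-\Lambda-S(A)\le F-1\qquad(A\in\mathcal P). \tag{3.1}$$

**Lemma 4.** *For $A\in\mathcal P$,*
$$\ell_\Lambda(A)-S(A)\le F-\frac1{2D}\sum_{j>r}\lambda_j(A).$$

*Proof.* By (3.1) and $\operatorname{tr}A\le D$, it suffices to prove this with $\ell$ in place of $\ell_\Lambda$. Let $A'$ be the positive part of $A-\lambda_{r+1}I$, where $\lambda_j=\lambda_j(A)$. It has rank at most $r$, and
$$0\preceq A'\preceq A,\qquad \|A-A'\|\le\lambda_{r+1},\qquad \operatorname{tr}(A-A')=r\lambda_{r+1}+\sum_{j>r}\lambda_j .$$
The derivative of $\log(1-a)$ is at most $-1$, so $\ell(A)\le\ell(A')-\operatorname{tr}(A-A')/(2D)$. Lemma 3 gives $S(A)\ge S(A')-L\lambda_{r+1}/D$. Now use $r\ge2L$ and $\ell(A')-S(A')\le F$. ∎

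This lemma explains the bounded number of factors. Shrinking many factors together gains entropy for each of them, while the change in the action is controlled by a single operator norm.

### 3.2 The entropy of the leading factors

Fix an $N\times k$ matrix $U$ with orthonormal columns, where $k\le N/2$. The rows of $X=ZU$ are independent, with density
$$c_{N,k}(1-|x|^2)^{(N-k-2)/2},\qquad 2^{-k}\le c_{N,k}=\frac{\Gamma(N/2)}{\pi^{k/2}\Gamma((N-k)/2)}\le N^{k/2} \tag{3.2}$$
on the unit ball. The normalised components of the rows of $Z$ orthogonal to $U$ are independent uniform unit vectors, and are independent of $X$. Their Gram matrix $C^U$ therefore has law $\mathbb P_{D,N-k}$, and $C=XX^T+\Omega C^U\Omega$.

A volume argument gives a $1/D$-net $\mathcal U_k$ of these matrices $U$, in operator norm, with at most $(3D)^{kN}$ elements. Given $Z$, choose measurably a $U\in\mathcal U_k$ within $1/D$ of a matrix of $k$ leading right singular vectors, and put $A_k=ZUU^TZ^T$. Let $C_k$ be the corresponding spectral truncation of $C$. Since $\|Z\|^2\le D$,
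$$0\preceq A_k\preceq C,\qquad\|A_k-C_k\|\le2 . \tag{3.3}$$

**Lemma 5.** *For any fixed $\Lambda>0$ there is $c_1=c_1(\Lambda,\gamma)$ such that, for large $D$ and $1\le k\le N/2$,*
$$\mathbb E\,e^{-DN\ell_\Lambda(A_k)}\le\sum_{U\in\mathcal U_k}\mathbb E\,e^{-DN\ell_\Lambda(ZUU^TZ^T)}\le e^{c_1kD\log D}.$$
*The expectations are under $\mathbb P_{D,N}$.*

*Proof.* For fixed $U$,
$$e^{-DN\ell_\Lambda(XX^T)}\le e^{(k+2)D\Lambda}\prod_i(1-|x_i|^2)^{-(N-k-2)/2}.$$
By (3.2) the product has expectation at most $(2\sqrt N)^{kD}$. Sum over the net. ∎

### 3.3 The partition function

**Maximisers.** Upper semicontinuity gives a maximiser of $\mathcal J$. It is carried by the open ball, and $\log(1-|x|^2)$ is integrable for it. Expanding the inner products shows that $t_{G_j}(\nu)$ depends only on the moments of $\nu$ of order at most $\Delta$. Apply (F3) on the open ball to these $\binom{r+\Delta}{r}$ monomials and to $\log(1-|x|^2)$. This gives a maximiser $\nu_*$ with the stated number of atoms.

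**Lower bound.** Choose rows $x_i^0$ among the atoms of $\nu_*$, with frequencies within $1/D$ of their weights. Let $U$ consist of the first $r$ coordinate vectors. By (3.2), the event that $|x_i-x_i^0|\le1/D$ for all $i$ has probability at least
$$\exp\Big(\frac{DN}2\int\log(1-|x|^2)\,d\nu_*-O(D\log D)\Big).$$
Independently, $\|C^U\|=O(1)$ with probability at least $1/2$, by (F2). On both events $\|C-X^0X^{0T}\|=O(1)$. Lemma 3 and (2.1) then give $S(M)=S(\nu_*)+O(1/D)$. Thus
$$\log\mathcal Z\ge DNF-O(D\log D). \tag{3.4}$$

**Upper bound.** Put $\theta=K_1\log D$, with $K_1$ so large that $N\theta/8\ge2c_1D\log D$. Let $k$ be the larger of $r$ and the number of eigenvalues of $C$ exceeding $\theta$. For large $D$ we have $k\le\max(r,D/\theta)\le N/2$.

By (3.3), $\|C-A_k\|\le\theta+2$, and so $S(M)\ge S(A_k)-L(\theta+3)/D$. Also $\lambda_j(A_k)\ge\lambda_j(C)/2$ for $r<j\le k$. Considering $k=r$ and $k>r$ separately, we obtain
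$$\sum_{j>r}\lambda_j(A_k)\ge\frac14\big((k-r)\theta+\lambda_{r+1}(C)-\theta\big).$$
Lemma 4 now gives
$$e^{-DNS(M)+N\lambda_{r+1}(C)/8}\le e^{DNF+O(D\log D)-N(k-r)\theta/8}\;e^{-DN\ell_\Lambda(A_k)},$$
with the implied constant independent of $k$. Sum over the possible values of $k$ and use Lemma 5. By the choice of $\theta$ the sum is dominated by a geometric series, and
$$\mathbb E\,e^{-DNS(M)+N\lambda_{r+1}(C)/8}\le e^{DNF+O(D\log D)}. \tag{3.5}$$
Together with (3.4), this proves part (i) of Theorem 1.

### 3.4 Factors and residuals

By (3.4), (3.5) and Markov's inequality, there is $K_2$ such that the event
$$\mathcal G=\{\lambda_{r+1}(C)\le K_2\log D\}$$
has $\mathbb Q$-probability at least $1-e^{-2D}$. Use the element $U\in\mathcal U_r$ which defines $A_r$, and set $X=ZU$ and $C^\circ=C^U$. On $\mathcal G$ we have $\|C-A_r\|\le K_2\log D+2$. Lemma 3 and (3.4) therefore give, on $\mathcal G$,
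$$\frac{d\mathbb Q}{d\mathbb P_{D,N}}\le e^{O(D\log D)-DN\,[F-\ell_\Lambda(A_r)+S(A_r)]}\;e^{-DN\ell_\Lambda(A_r)} . \tag{3.6}$$
The square bracket is nonnegative by Lemma 4. By Lemma 5, the part of $\mathcal G$ on which it exceeds $K\log D/D$ has $\mathbb Q$-probability at most $e^{-2D}$, if $K$ is large. When the bracket is less than $1$, (3.1) shows that $\ell_\Lambda(A_r)=\ell(A_r)$, so the bracket equals $F-\mathcal J(\nu_X)$. This proves (ii).

For each fixed $U$, the matrix $C^U$ is independent of $ZU$. Summing (3.6) over $\mathcal U_r$ gives, for every Borel set $\mathcal A$,
$$\mathbb Q\big(\mathcal G\cap\{C^\circ\in\mathcal A\}\big)\le e^{O(D\log D)}\,\mathbb P_{D,N-r}(\mathcal A). \tag{3.7}$$
For a bounded Lipschitz function $\varphi$, consider the statistics
$$\frac1D\operatorname{tr}\varphi(C^\circ),\qquad\frac1{D(D-1)}\sum_{i\ne j}\varphi(\sqrt N\,C^\circ_{ij}).$$
Under $\mathbb P_{D,N-r}$ they converge in probability to the limits claimed in (iii). For the first this is (F2). For the second, the entries above the diagonal are pairwise independent, and each has the law of one coordinate of a uniform unit vector.

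Both statistics are $O(D^{-1/2})$-Lipschitz in $C^\circ$ for the Frobenius norm. Write $C^\circ=Z'Z'^T$. On the set $\|Z'\|\le\log D$ they are $O(D^{-1/2}\log D)$-Lipschitz in $Z'$. By (F1) and (F2), the complement of this set has probability at most $e^{-cD\log^2D}$.

Extend each statistic from this set with the same Lipschitz constant and apply (F1). Any fixed deviation from the limit then has $\mathbb P_{D,N-r}$-probability at most $2e^{-cD\log^2D}$ for large $D$. This outweighs the prefactor in (3.7), which proves (iii). ∎

## 4 Linear and quadratic observables: two sectors

We now prove Theorem 2. Volumes and areas in this section refer to the Frobenius metric.

### 4.1 Two geometric estimates

**Lemma 6.** *Let $C\in\mathcal E$ have observables $m,h,v$. Suppose $0\preceq A\preceq C$ and $\|C-A\|\le\eta D$, where $0<\eta\le1$. Then*
$$\operatorname{tr}A/D\ge m+v-2\sqrt\eta .$$
*If in addition $D^{-1}\sum_i(A_{ii}-m-v)^2\le\eta$, then $\operatorname{dist}(C)\le c_2\eta^{1/8}$ for an absolute constant $c_2$.*

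*Proof.* We have $\|C-A\|_F^2\le\|C-A\|\operatorname{tr}(C-A)\le\eta D^2$. Write $A$ as the Gram matrix of vectors $x_i$ with empirical mean $\bar x$ and covariance $\Gamma$. Then
$$|\bar x|^2\ge m-\eta,\qquad\|\Gamma\|_F=\|PAP\|_F/D\ge v-\sqrt\eta,\qquad\operatorname{tr}A/D=|\bar x|^2+\operatorname{tr}\Gamma .$$
Since $\operatorname{tr}\Gamma\ge\|\Gamma\|_F$, the first claim follows.

The additional hypothesis gives $\operatorname{tr}\Gamma\le\|\Gamma\|_F+3\sqrt\eta$. Also $\|\Gamma\|_F\le(\lambda_1(\Gamma)+\operatorname{tr}\Gamma)/2$. Hence $\operatorname{tr}\Gamma-\lambda_1(\Gamma)\le6\sqrt\eta$. This difference is the mean squared distance of the $x_i$ from their principal line through $\bar x$.

Write their projections onto that line as $p+\xi_iw$, with $|w|=1$ and $p\perp w$. Put $\alpha=|p|^2$ and $\beta=D^{-1}\sum_i\xi_i^2$, so that $\alpha+\beta\le\operatorname{tr}A/D\le1$. The squared lengths $\alpha+\xi_i^2$ differ from $A_{ii}$ by $O(\eta^{1/4})$ on average. Consequently
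$$\frac1D\sum_i\big(|\xi_i|-\sqrt\beta\big)^2\le\frac1D\sum_i|\xi_i^2-\beta|=O(\eta^{1/4}).$$
Choose signs $s_i$ with $s_i\xi_i\ge0$. The $x_i$ are within root mean square distance $O(\eta^{1/8})$ of the vectors $p+\sqrt\beta s_iw$, whose Gram matrix is $\alpha+\beta s_is_j$. ∎

For $d\in\mathbb R^D$ and $B\in\mathbb R$, let $W(d,B)$ be the volume, in the space of off-diagonal entries, of
$$\{R\succeq0:\ \operatorname{diag}R=d,\ \|R\|_F^2\le BD\}.$$

**Lemma 7.** *Let $B\le5$, and let $d\in[0,2]^D$ have mean $\bar d$ and empirical variance at least $\eta>0$. For $D$ large in terms of $\eta$,*
$$W(d,B)\le e^{-c_3\eta^2D^2}\,W(\bar d\,\mathbf 1,B),$$
*where $c_3>0$ is absolute.*

This is proved in the appendix.

### 4.2 Conditioning on the observables

We use the orthogonal decomposition $M=M_0+M_H+M_2$ into the representations $V_0,V_H,V_2$ of [4]. The matrix $M_0$ is constant off the diagonal. The off-diagonal entries of $M_H$ are $a_i+a_j$ with $\sum_ia_i=0$. The space $V_2$ consists of the symmetric matrices with zero diagonal and zero row sums.

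The value of $m$ fixes $M_0$. Write
$$Cu=D(mu+hf),\qquad f\perp u,\quad|f|=1 .$$
The linear map $M_H\mapsto Dhf$ is a constant multiple of an isometry. Given $m$ and $h$, fixing $v$ is the same as fixing $\varrho=\|M_2\|_F$. Almost surely $m,h,\varrho>0$.

Use polar coordinates in $V_H$ and $V_2$. For every density in Theorem 2, the conditional law given $(m,h,v)$ is the normalised restriction to $\mathcal E$ of
$$\sigma=(\text{uniform probability for }f)\otimes(\text{area on the sphere }\|M_2\|_F=\varrho).$$
Let $\mathcal B=\{C\in\mathcal E:\operatorname{dist}(C)>\varepsilon\}$. It suffices to prove
$$\sigma(\mathcal B)\le e^{-cD^2}\sigma(\mathcal E) \tag{4.1}$$
uniformly in $(m,h,v)$.

Fix $\eta\in(0,1)$ with $c_2\eta^{1/8}\le\varepsilon/2$ and $3\eta\le\varepsilon^2$. Put $\omega=1-m-v$. If $\omega\le\eta$, Lemma 6 with $A=C$ gives $\sigma(\mathcal B)=0$. If $v\le\eta$, the same follows from $\|C-m\mathbf 1\mathbf 1^T\|_F^2/D^2=2h^2+v^2\le3\eta$. We may therefore assume
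$$v\ge\eta,\qquad\omega\ge\eta .$$
Let $0<\delta<\eta/100$ be a constant, to be chosen in terms of $\eta$. The $O(\cdot)$ and $o(\cdot)$ terms below depend only on $\eta$ and $\delta$.

Define
$$q=h^2/m\le v,\qquad B=D(v^2-q^2),\qquad y=\frac{Cu}{\sqrt{Dm}}=\sqrt D\,(\sqrt m\,u+\sqrt q\,f).$$
The Schur complement $R=C-yy^T$ is positive semidefinite and annihilates $u$. From $PCP=Dq\,ff^T+R$ we obtain
$$\|R\|_F^2\le BD . \tag{4.2}$$
Thus $B$ measures the room left for noise after the factor $y$ has been removed.

### 4.3 A lower bound for the area

Put $B'=\min(B,4)$. We claim that
$$\sigma(\mathcal E)\ge e^{-O(D\log D)}\,W\big((\omega-\delta)\mathbf 1,\ B'-16\delta\big). \tag{4.3}$$
Let $\mathcal N$ be the set whose volume appears on the right. We may assume that this volume is positive. We will add noise from $\mathcal N$ to a matrix with two sectors, and then adjust one parameter so as to reach the sphere.

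**The sectors.** Take $b$ from (2.4). Then $1-b^2\ge v/(v+m)\ge\eta$. Choose a sign vector $s$ with mean within $2/D$ of $b$. Fix any unit vector $f\perp u$ within $D^{-2}$ of $Ps/|Ps|$. These vectors $f$ have total probability at least $e^{-O(D\log D)}$, and they satisfy
$$\sqrt Df_i=g_i+O(1/D),\qquad g_i=\frac{s_i-b}{\sqrt{1-b^2}},\qquad vg_i^2+2hg_i=v .$$
Put $v_1=(v^2-B'/D)^{1/2}\ge q$. For $z\in[v_1,v]$ define
$$H(z)=D\big(m\,uu^T+h(uf^T+fu^T)+z\,ff^T\big).$$
This is positive semidefinite because $mz\ge h^2$. Since $v-v_1=O(1/D)$, all its diagonal entries are $m+v+O(1/D)$.

**The noise.** Let $\Pi$ be the orthogonal projection onto $\{u,f\}^\perp$. Let $\mathcal K\subset V_2$ be the space of symmetric zero-diagonal matrices annihilating $u$ and $f$. Its codimension among symmetric zero-diagonal matrices is at most $2D$, and $\mathcal N$ has diameter at most $4\sqrt D$. By Fubini's theorem, some translate of $\mathcal K$ meets $\mathcal N$ in a set $\mathcal N'$ of volume at least $e^{-O(D\log D)}\operatorname{Vol}\mathcal N$.

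On $\mathcal N'$ the map $R'\mapsto\Pi R'\Pi$ is a translation. Hence the diagonal of $\Pi R'\Pi$ does not depend on $R'\in\mathcal N'$. Its entries are $\omega-\delta+O(D^{-1/4})$, because $\|R'^{1/2}\|=O(D^{1/4})$ and each column of $I-\Pi$ has length $O(D^{-1/2})$.

**The correlation matrices.** Let $Y$ range over the ball of radius $\delta/2$ in the orthogonal complement of $\mathcal K$ in $V_2$. Set
$$C(z)=H(z)+\Pi R'\Pi+P\Theta(z)P+Y,$$
where the diagonal matrix $\Theta(z)$ is chosen to give $C(z)$ unit diagonal. Since
$$(P\Theta P)_{ii}=(1-2/D)\Theta_{ii}+D^{-2}\operatorname{tr}\Theta,$$
this determines $\Theta(z)$ uniquely. It is affine in $z$, does not depend on $R'$ or $Y$, and has diagonal entries $\delta+o(1)$. As $Y=PYP$, we have $0\preceq P\Theta P+Y\preceq2\delta I$. Thus $C(z)\in\mathcal E$. Also $C(z)u=D(mu+hf)$, so $C(z)$ has the prescribed $m$, $h$ and $f$.

Write $PC(z)P=Dz\,ff^T+R''$. Then
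$$0\le f^TR''f\le2\delta,\qquad\|R''\|_F^2\le\big(\|R'\|_F+2\delta\sqrt D\big)^2\le(B'-4\delta)D .$$
It follows that $z^2\le v(C(z))^2\le z^2+B'/D$. In particular $v(C(v_1))\le v\le v(C(v))$. Each segment $z\mapsto C(z)$ therefore meets the sphere $\|M_2\|_F=\varrho$ at a point of $\mathcal E$.

These segments are parallel. Their endpoints $C(v)$ fill a subset of a translate of $V_2$, with volume at least $e^{-O(D\log D)}\operatorname{Vol}\mathcal N$ and diameter at most $2D$. Orthogonal projection along the common direction does not increase area. So the part of the sphere in $\mathcal E$ has area at least this volume divided by $2D$. Integrating over $f$ proves (4.3).

### 4.4 An upper bound for the exceptional area

Now fix an arbitrary $f$, and let $\mathcal B_f$ be the part of the corresponding sphere which lies in $\mathcal B$. Assume that it is nonempty. Put $\kappa=D^{-3}$. Thicken $\mathcal B_f$ radially outwards by $\kappa$ in $V_2$, and by a ball of radius $\kappa$ in the $D$-dimensional space $V_0\oplus V_H$. The resulting set $\mathcal B_f^+$ lies within Frobenius distance $2\kappa$ of $\mathcal B_f$, and
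$$\operatorname{Area}\mathcal B_f\le e^{O(D\log D)}\operatorname{Vol}\mathcal B_f^+ . \tag{4.4}$$

**Case 1: $B\ge4$.** Contract $\mathcal B_f^+$ towards $I$ by the factor $1-2\kappa$. This puts it inside $\mathcal E$ and changes its volume by a factor $1-o(1)$. Every $C$ in the image has $\operatorname{dist}(C)>\varepsilon/2$ and $m(C)+v(C)=m+v+o(1)$.

Use section 3.2 with $N=D+1$ and a large constant $k=k(\eta)$. By (3.3), $\|C-A_k\|\le2D/k\le\eta D$. The two parts of Lemma 6, used with parameters $2/k$ and $\eta$ respectively, give
$$\frac1D\sum_i(A_k)_{ii}\ge m+v-\frac3{\sqrt k},\qquad\frac1D\sum_i\big((A_k)_{ii}-m-v\big)^2\ge\frac\eta2 .$$
For $0\le a\le1$, strong concavity gives
$$\log(1-a)\le\log\omega-\frac{a-m-v}{\omega}-\frac{(a-m-v)^2}{2}.$$
Hence $2\ell(A_k)\le\log\omega-\eta/8$ if $k$ is large enough. The same bound holds for $\ell_\Lambda$ with $\Lambda=1-\log\eta$. Lemma 5 and Markov's inequality yield
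$$\operatorname{Vol}\mathcal B_f^+\le e^{O(D\log D)-\eta D^2/16}\,\omega^{D^2/2}\operatorname{Vol}\mathcal E .$$

Under the uniform distribution on $\mathcal E$ we have $\mathbb E\|M\|_F^2=D(D-1)/(D+1)<D$. So at least half of $\mathcal E$ satisfies $\|C\|_F^2\le3D$, and
$$W\big((\omega-\delta)\mathbf 1,4-16\delta\big)\ge\tfrac12(\omega-\delta)^{D^2/2}\operatorname{Vol}\mathcal E .$$
For $\delta$ small in terms of $\eta$, (4.3) and (4.4) now give (4.1).

**Case 2: $B<4$.** Here $q=v-O(1/D)$. For $C\in\mathcal B_f$, (4.2) gives $\|C-yy^T\|\le2\sqrt D$. Lemma 6 with $A=yy^T$ then shows that $D^{-1}\sum_i(y_i^2-m-v)^2>\eta$. The vector $y$ is fixed by $m,h,f$, and the mean of $y_i^2$ is $m+q$. Thus the numbers
$$d_i=1-y_i^2+2\kappa$$
lie in $[0,2]$ and have variance at least $\eta/2$. Their mean satisfies $\omega\le\bar d\le\omega+o(1)$.

For $C^+\in\mathcal B_f^+$, the matrix $C^+-yy^T+2\kappa I$ is positive semidefinite with diagonal $d$. Its squared Frobenius norm is at most $(B+\delta)D$. In particular $B+\delta-\bar d^{\,2}\ge\eta/2$, and Lemma 7 gives
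$$\operatorname{Vol}\mathcal B_f^+\le W(d,B+\delta)\le e^{-c_3\eta^2D^2/4}\,W(\bar d\,\mathbf 1,B+\delta).$$

Put $\vartheta=1-34\delta/\eta$. Then
$$\vartheta\bar d\le\omega-\delta,\qquad\vartheta^2(B+\delta-\bar d^{\,2})+(\omega-\delta)^2\le B-16\delta .$$
Multiply the off-diagonal entries by $\vartheta$ and reset the diagonal to $\omega-\delta$. The first inequality shows that this preserves positivity, and the second controls the norm. Hence
$$W\big((\omega-\delta)\mathbf 1,B-16\delta\big)\ge\vartheta^{D^2/2}\,W(\bar d\,\mathbf 1,B+\delta).$$
For $\delta$ small in terms of $\eta$, (4.3) and (4.4) again give (4.1). This proves the first assertion of Theorem 2.

### 4.5 Higher observables

For a two-sector matrix $T$, summing over indices gives $t_G(T)=\Psi_G(m(T),h(T),v(T))$. The map $(\alpha,\beta,b)\mapsto(m,h,v)$ is a continuous surjection from a compact set onto $\mathcal R$. The right side of (2.5) is continuous in $(\alpha,\beta,b)$ and constant on the fibres of this map. Hence $\Psi_G$ is uniformly continuous on $\mathcal R$.

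If $\|C-T\|_F\le\varepsilon'D$, the values of $m,h,v$ on $C$ and $T$ differ by at most $\varepsilon'$. Lemma 3 and (2.1) give $|t_G(M)-t_G(T)|\le|G|(\varepsilon'+1/D)$. The second assertion follows from the first, applied with small $\varepsilon'$. ∎

## 5 Applications of the solution: phases and non-Gaussianity

### 5.1 The 4-parameter model with positivity

The action of [4] can be written
$$\mathcal S=\tfrac12\big(\tau_0\|M_0\|_F^2+\tau_H\|M_H\|_F^2+\tau_2\|M_2\|_F^2\big)-\mu\sum_{i,j}M_{ij}.$$
Since $\mathcal E$ is compact, the couplings may now have either sign. Theorem 2 applies however they depend on $D$. For fixed couplings we can say more.

**Corollary 8.** *Fix real $\mu,\tau_0,\tau_H,\tau_2$, and give $\mathcal E$ the density proportional to $e^{-\mathcal S}$. Then*
$$\log\frac{\int_{\mathcal E}e^{-\mathcal S}dM}{\int_{\mathcal E}dM}=D^2F+O(D\log D),$$
$$F=\max_{\mathcal R}\Big[\tfrac12\log(1-m-v)+\mu m-\tfrac12\tau_0m^2-\tau_Hh^2-\tfrac12\tau_2v^2\Big]. \tag{5.1}$$
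*In probability, $(m,h,v)$ approaches the set of maximisers, and the eigenvalue distribution of $C/(1-m-v)$ converges to the Marchenko–Pastur law of ratio one.*

*Proof.* The three squared norms in $\mathcal S$ are $D^2m^2$, $2D^2h^2$ and $D^2v^2$, up to $O(D)$. So Theorem 1 applies with $N=D+1$.

A measure $\nu$ with mean $\bar x$ and covariance $\Gamma$ has $m=|\bar x|^2$, $h^2=\bar x^T\Gamma\bar x$ and $v=\|\Gamma\|_F$. These lie in $\mathcal R$, and $\int|x|^2d\nu\ge m+v$. By Jensen's inequality, $\mathcal J(\nu)$ is at most the bracket in (5.1). Equality is attained by the two atoms $(\sqrt\alpha,\pm\sqrt\beta)$ with weights $(1\pm b)/2$, or by one atom if $v=0$. This identifies $F$ and gives the convergence of $(m,h,v)$.

Every maximiser has $|x|^2=m+v$ almost surely, with $1-m-v$ bounded away from zero. Thus $\|\Omega-\sqrt{1-m-v}\,I\|_F=o(\sqrt D)$ in probability. Write $C^\circ=Z'Z'^T$ with unit rows. The singular values of $\Omega Z'$ and $\sqrt{1-m-v}\,Z'$ then differ by $o(1)$ in mean square. The term $XX^T$ has bounded rank, so the last claim follows from Theorem 1(iii). ∎

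If $\tau_H,\tau_2\ge0$, every maximiser has $h=v=0$. Rejecting the invalid samples of a Gaussian model with fixed couplings therefore leaves matrices which are asymptotically constant in root mean square. A nonzero spread of correlations requires a negative coupling.

When $v>0$, a positive $\tau_H$ forces $h=0$, so the sectors have equal size. A negative $\tau_H$ forces $h^2=mv$, so there is a single factor. For $\mu=0$ and $\tau_0,\tau_H>0$, the sectors appear in a first order transition at
$$-\tau_2=\min_{0<a<1}\frac{-\log(1-a)}{a^2}\approx2.455,$$
where $v$ jumps from $0$ to about $0.715$.

### 5.2 The triangle observable

Theorem 2 gives $D^{-3}\operatorname{tr}(PCP)^k=v^k+o(1)$ in probability, for each fixed $k\ge3$. In the unconstrained Gaussian model with fixed couplings, $\|PCP\|=O(\sqrt D)$ and these observables tend to zero. So when $v$ stays away from zero, positivity changes the cycle observables at leading order. The four observables with the largest deviations from Gaussianity in [4] all contain a triangle or a 4-cycle. This is consistent with our result, although data with $D=19$ do not test an asymptotic theorem.

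A single cubic coupling removes the restriction to two factors. For an integer $k\ge1$, take
$$S=4k^2\,t_{\text{triangle}}-4k\,t_{\text{double edge}} .$$
Let $a_j$ be the eigenvalues of $\int xx^Td\nu$, and put $a=\sum_ja_j$. The two observables are $\sum_ja_j^3$ and $\sum_ja_j^2$. Jensen's inequality gives
$$\mathcal J(\nu)\le\tfrac12\log(1-a)+a-\sum_ja_j(1-2ka_j)^2\le\tfrac12(1-\log2).$$
Equality requires $a=1/2$ and $a_j\in\{0,1/(2k)\}$. It is attained by the uniform measure on $k$ orthogonal vectors of squared length $1/2$. By Theorem 1, a sample has, in probability, $k$ eigenvalues equal to $(1+o(1))D/(2k)$ and all others $o(D)$.

## 6 Discussion and conclusion

Permutation invariance and positivity, with a fixed polynomial action at the scale $D^2$, are enough to give boundedly many factors and Marchenko–Pastur noise. A Gaussian histogram of entries reappears once the factors are removed and the residual is standardised.

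Theorem 2 gives a precise form of the trade-off raised in [4]. A density built from the linear and quadratic observables can produce a market mode and two sectors. At large $D$ it cannot produce three macroscopically distinct sectors, or a hierarchy of them. Formula (2.5) also suggests an anomaly statistic, $t_G(M)-\Psi_G(m,h,v)$, whose null model consists of valid correlation matrices. We have not tested it on market data.

Two questions remain. When (2.3) has several maximisers, choosing between them requires the terms of order $D\log D$ and $D$ in the free energy. Also, when $v^2$ is of order $1/D$, Theorem 2 says only that the matrix is nearly constant. The formation of sectors at that scale requires finer estimates.

## A Slice volume calculation

*Proof of Lemma 7.* We may assume $W(d,B)>0$. Then $\bar d>0$ and $B>\bar d^{\,2}$, so
$$\mathcal C=\{R\succeq0:\ \operatorname{tr}R=D\bar d,\ \|R\|_F^2\le BD\}$$
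is a convex body in its trace hyperplane. For $R$ uniform in $\mathcal C$, the diagonal has a density $\psi$ proportional to $W(\cdot,B)$, on a hyperplane of dimension $D-1$. By the Brunn–Minkowski inequality, $\psi$ is log-concave. It is also permutation invariant, so its maximum is at $\bar d\,\mathbf 1$.

Put $\xi=d-\bar d\,\mathbf 1$. Then $|\xi_i|\le2$ and $|\xi|^2\ge\eta D$. For fixed $R\in\mathcal C$, the function
$$O\mapsto\langle\xi,\operatorname{diag}(ORO^T)\rangle$$
on $SO(D)$ has mean zero and Lipschitz constant at most $4\sqrt{5D}$. The uniform measure on $\mathcal C$ is invariant under conjugation. By (F1),
$$\operatorname{Prob}\big(|\langle\xi,\operatorname{diag}R\rangle|\ge|\xi|^2/4\big)\le p:=2e^{-c\eta^2D^2}$$
with $c>0$ absolute. For large $D$, the set $\mathcal H=\{d':\langle\xi,d'\rangle\ge-|\xi|^2/2\}$ therefore has $\psi$-mass at least $1/2$.

For $d'\in\mathcal H$, the midpoint $d''=(d+d')/2$ satisfies $\langle\xi,d''\rangle\ge|\xi|^2/4$. Log-concavity gives
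$$\psi(d'')\ge\sqrt{\psi(d)\psi(d')}\ge\sqrt{\frac{\psi(d)}{\psi(\bar d\,\mathbf 1)}}\;\psi(d').$$
Integrate over $d'\in\mathcal H$. The midpoint map has Jacobian $2^{-(D-1)}$, so
$$p\ge2^{-D}\sqrt{\psi(d)/\psi(\bar d\,\mathbf 1)} .$$
Squaring proves the lemma. ∎
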